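# The Price of Backward Programs in Black-Box Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be lost by requiring importance weights to come from a pair of forward and backward probabilistic programs, as in SMCP³ (Lew et al., 2023). We work on a finite state space $X$ and count queries to an unnormalized density. We compare SMCP³ with arbitrary samplers that are properly weighted for every positive target.

We give an explicit sampler of this kind that makes at most 15 queries in expectation. It has nearly exact weights on a constructed family of targets where every SMCP³ algorithm needs $|X|^{\Omega(1)}$ queries, whatever its proposals, intermediate targets and particle count. We then find the worst case up to constants. For samplers of expected cost $q$ between $C\log|X|$ and $|X|/C$, matching the weights' mean absolute relative error to a small fixed tolerance costs SMCP³ $\Theta(\sqrt{q|X|})$ queries.

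In contrast, suppose the sampler has a hard budget of $n$ queries, discrete random choices and positive weights. Then it is exactly one SMCP³ move, whose weight-averaged query cost is at most $3^{n+1}n!$ regardless of $|X|$. Exponential dependence on $n$ is necessary.

## 1 INTRODUCTION

This paper asks whether forward and backward proposals can efficiently express every way of producing valid importance weights. SMC samplers (Del Moral et al., 2006) justify a move $K$ by a backward kernel $L$ that guesses where the new particle came from. SMCP³ (Lew et al., 2023) lets both be arbitrary probabilistic programs. Its authors close by asking when a better $K$ is worth the difficulty that it creates for $L$.

Behind that question lies a more basic one. When no good $L$ can be written, are good weights unavailable, or has the framework missed them?

Measure theory suggests that nothing is missed. Suppose a properly weighted sampler has trace $\tau$ with probability $\pi_\tau$, output $x$ and weight $w_\tau$. Then $\pi_\tau w_\tau/\tilde p(x)$ is the density of a backward kernel that reproduces its weights. But this kernel can only be *scored*. A probabilistic program can also be *run*, which is why its density is normalized by construction. We show that this guarantee can have an exponential price, even against samplers that must be exactly valid on every target.

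**Contributions.** For positive black-box targets on a finite space $X$, we prove:

1. **An exponential separation** (Theorem 1). On a constructed family, an explicit sampler with 15 expected queries has nearly exact weights. SMCP³ algorithms need $|X|^{\Omega(1)}$ queries to avoid losing $\Omega(\log|X|)$ nats of expected log weight.
2. **The sharp worst-case price** (Theorem 2). At a fixed tolerance, and for $C\log|X|\le q\le|X|/C$, SMCP³ needs $\Theta(\sqrt{q|X|})$ queries to match samplers of expected cost $q$.
3. **Completeness under a hard budget** (Theorems 3 and 4). Every $n$-query sampler that is valid on all targets, with discrete choices and positive weights, compiles to an SMCP³ move with the same output law. The worst-case weight-averaged cost lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.

The lower bounds allow unlimited computation between queries. Only the sampler of Theorem 1 is claimed to be efficient in time as well.

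## 2 BACKGROUND

Let $X$ be a finite set with $|X|\ge2$, and let $d=\log_2|X|$. A *target* is a function $\tilde p:X\to(0,\infty)$, with normalizing constant $Z=\sum_x\tilde p(x)$. Programs learn about the target only by querying its values. The *cost* of a run is the number of distinct states queried.

**Definition 1.** A sampler returning $(x,w)$, with $w\ge0$, is *properly weighted* for $\tilde p$ if $\mathbb E[w\,1\{x=x'\}]=\tilde p(x')$ for all $x'$. It is *universal* if it is properly weighted for every target on $X$.

We measure *weight quality* by

$$\theta=\mathbb E\min(w/Z,1).$$

For a properly weighted sampler,

$$\mathbb E|w/Z-1|=2(1-\theta),\qquad \mathbb E\log(w/Z)\le\log(2\theta).\tag{1}$$

The inequality follows by writing $w/Z=\min(w/Z,1)\max(w/Z,1)$ and applying Jensen's inequality to each factor. Besides expected cost, we use the *weighted cost* $\mathbb E[(w/Z)\cdot\text{cost}]$.

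**Definition 2 (SMCP³ algorithm).** An SMCP³ algorithm specifies a particle count $N$ and finite measures $\tilde P_0,\dots,\tilde P_T$ on standard Borel spaces. Here $\tilde P_0$ is a unit point mass and $\tilde P_T$ is the target on $X$. Step $t$ is given by two probabilistic programs:

- $K_t$ takes $x$, samples a trace $u_K$, and returns $(x',u_L)=f_{K_t}(x,u_K)$.
- $L_t$ takes $x'$, samples a trace $u_L$, and returns $(x,u_K)=f_{L_t}(x',u_L)$.

These programs, and those that evaluate the intermediate densities, may query $\tilde p$. The algorithm is *valid* on a target if its moves satisfy the full support and almost-everywhere invertibility conditions of Lew et al. (2023, Def. 5).

Each step resamples multinomially and applies $K_t$ to every particle, with incremental weight

$$\hat w=\frac{\tilde p_t(x')\,q_{L_t}(x'\to u_L)}{\tilde p_{t-1}(x)\,q_{K_t}(x\to u_K)}\cdot J.$$

Here $q_{K_t},q_{L_t}$ are trace densities and $J$ is the change-of-variables factor of $f_{K_t}$. The output is one final particle, chosen in proportion to its weight, together with the average final weight $w$.

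As in the automated implementation (Lew et al., 2023, Alg. 2), $L_t$ is scored by executing it along the trace $u_L$, and its queries count toward the cost. Appendix A also treats the case where $f_{L_t}$ is not charged.

## 3 THE PRICE OF A BACKWARD PROGRAM

**Theorem 1 (Exponential separation).** There is a constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$ and every sufficiently large prime $m$, there are a space with $|X|=m^{12}+m^2+12m$, a family $\mathcal H$ of targets, and an explicit universal sampler such that:

- **(a)** On every target, the sampler has expected cost at most 15 and expected running time polynomial in $d$.
- **(b)** On $\mathcal H$, its weight always satisfies $w\le Z/(1-\varepsilon)$. Hence $\theta\ge1-\varepsilon$ and $\operatorname{Var}(w/Z)\le\varepsilon/(1-\varepsilon)$.
- **(c)** Every SMCP³ algorithm that is valid on $\mathcal H$, with expected cost at most $2^{cd}$ there, has $\theta\le2^{-cd}$ on some target in $\mathcal H$.

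By (1), the algorithm in (c) underestimates $\log Z$ by $\Omega(d)$ in expectation. It may be tailored to $\mathcal H$ and be invalid elsewhere, whereas our sampler is exact everywhere.

**Theorem 2 (Sharp price).** Fix $\varepsilon\in(0,1)$.

- **(a)** Suppose a universal sampler has expected cost at most $q$ on every target, where $1\le q\le|X|$. Then some SMCP³ algorithm, valid on every target, has expected cost $O(\sqrt{q|X|}/\varepsilon)$. On each target, its weight quality is at least the sampler's minus $\varepsilon$.
- **(b)** There is $C=C(\varepsilon)$ such that the following holds whenever $Cd\le q\le|X|/C$. Some universal sampler has expected cost at most $q$ on every target and $\theta\ge1-\varepsilon$ on a family $\mathcal H$. Every SMCP³ algorithm that is valid on $\mathcal H$, with expected cost at most $\sqrt{q|X|}/C$ there, has $\theta\le\varepsilon$ on some target in $\mathcal H$.

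The algorithm in (a) is naive. It collects likely states from pilot runs, sums over them exactly, and covers the rest by uniform importance sampling. Part (b) says that in the worst case no design of proposals and intermediate targets improves on this by more than a constant factor.

**What the lower bounds use.** They rely on one property: given an output, an SMCP³ algorithm's queries can be retraced.

**Definition 3.** A *backward program with budget $s$* for a sampler takes a state $x'$ and makes at most $s$ queries. It either fails or returns a set $B(x')$ of states that it has queried. For all $x'$ and all sets $S$ with $|S|\le s$, it satisfies

$$\mathbb E\big[w\,1\{x=x',\ \text{the sampler's query set is }S\}\big]\le\tilde p(x')\Pr[B(x')=S].\tag{2}$$

**Proposition 1.** For every SMCP³ algorithm and every $s$, a single program is a backward program with budget $s$ on all targets where the algorithm is valid.

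## 4 AUTOMATING BACKWARD PROGRAMS

The samplers in Theorems 1 and 2(b) have a rare expensive branch. When such branches are forbidden, $L$ can always be synthesized, at a query cost that does not depend on the state space.

**Theorem 3 (Completeness under a hard budget).** Consider a universal sampler with discrete random choices and positive weights. Suppose that every run queries at most $n$ states, including its output. Then there is a one-step, one-particle SMCP³ algorithm, valid on every target, whose output $(x,w)$ has exactly the same law. Its weighted cost is at most $3^{n+1}n!$.

**How the compiler works.** For each output $x$, proper weighting says that certain nonnegative functions, each depending on $n$ values of the target, sum to one on all targets. Taking mixed differences expresses each function as an alternating sum of functions of fewer values. The involution principle of Garsia and Milne (1981) turns this cancellation into a bijection between a uniform seed and the weighted traces. That bijection becomes $f_L$, and its inverse becomes $f_K$.

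The overhead cannot be made polynomial, even if we only ask to match weight quality.

**Theorem 4.** There is $c>0$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$, some sampler satisfying the hypotheses of Theorem 3 has $\theta\ge1-\varepsilon$ on a family $\mathcal H$ with the following property. Every SMCP³ algorithm that is valid on $\mathcal H$, with expected cost or weighted cost at most $2^{cn}$ there, has $\theta\le2^{-cn}$ on some target in $\mathcal H$.

## 5 EXAMPLES

All three hard families follow one template. The important states have secret labels, and a label is learned by presenting a suitable token. Random tokens reach all important states about equally often, but finding a token for a specified state is hard.

### 5.1 A Common Template

**Model.** Fix a set $G$ of $m$ *heads*, a finite abelian group $Y$ of *labels*, a set $I$ of table *positions*, and a set $U$ of *tokens*. Each token $u$ has $k$ distinct positions. Given a table $a=(a_i)_{i\in I}$, the token has a head $h_a(u)\in G$ that depends only on the entries at those positions.

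The space $X$ contains the disjoint union of $G\times Y$, $I$ and $U$. For a table $a$ and a labeling $\ell:G\to Y$, define a target as follows:

- Each *heavy* state $(z,\ell(z))$ has density 1.
- State $i\in I$ stores $a_i$.
- State $u\in U$ stores $\ell(h_a(u))$.
- Every other state stores 0.

A state stores an integer $0\le j<|X|^2$ by having density $(j+1)|X|^{-4}$. So the states that are not heavy have total mass at most $1/|X|$, and $m\le Z\le m+1/|X|$. The family $\mathcal H$ consists of all such targets.

To *open* a token is to read its label. On an arbitrary target, a density that encodes no legal value is read as 0. Every target therefore defines some table and some label for each token.

**Definition 4.** A *head generator* queries the table and returns $(u,z,v)$, where $u\in U\cup\{\bot\}$, $z\in G$ and $v\ge0$. It must have $z=h_a(u)$ when $u\ne\bot$, and

$$\mathbb E[v\,1\{z=z'\}]=1\quad\text{for every }z'\in G\text{ and every table }a.\tag{3}$$

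**Algorithm 1** (a universal sampler, with parameter $\eta\in(0,1)$).

1. Draw $(u,z,v)$ from the head generator. Open $u$ to obtain $y^*$, taking $y^*=0$ if $u=\bot$.
2. With probability $1-\eta$, return $x=(z,y^*)$ and $w=v\,\tilde p(x)/(1-\eta)$.
3. With probability $\eta/2$, draw $y\ne y^*$ uniformly. Return $x=(z,y)$ and $w=2v(|Y|-1)\tilde p(x)/\eta$.
4. With probability $\eta/2$, draw $x$ uniformly from $X'=X\setminus(G\times Y)$. Return $x$ and $w=2|X'|\tilde p(x)/\eta$.

To check universality, let $e(z',y)=\mathbb E[v\,1\{z=z',y^*=y\}]$. Line 2 gives the state $(z',y)$ expected weight $e(z',y)\tilde p(z',y)$. By (3), line 3 gives it $(1-e(z',y))\tilde p(z',y)$. Line 4 handles the remaining states.

**Hardness.** Let $\delta(s)$ be the largest probability that a program reads all positions of some token with head $z$. The maximum is over $z\in G$ and over programs making at most $s$ queries to a uniformly random table. Appendix B shows that small $\delta$ defeats SMCP³. The difficulty is to make $\delta$ small while keeping (3) exact for *every* table.

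### 5.2 Three Head Generators

**Example 5.1 (Theorem 1).** Over $\mathbb Z_m$, take tokens $u\in\mathbb Z_m^{12}$ and set

$$h_a(u)=\sum_{j=1}^{6}u_{2j-1}u_{2j}+\sum_{i=1}^{12}a_{(i,u_i)}.\tag{4}$$

The inner product makes the head almost uniform for every table. The table makes the head unpredictable until all twelve entries have been read.

**Example 5.2 (Theorem 2).** Each token applies its own random function to $k$ table bits. There are just enough tokens for a union bound over all tables. Labels are masked, so that opening tokens takes $\Omega(k)$ queries per token.

**Example 5.3 (Theorem 4).** The head is an affine function of $k$ table bits, and each of its Fourier characters involves at most $2k/3$ of them. The bias can then be canceled one term at a time, with at most $k$ table queries on every run.

## 6 RELATED WORK AND DISCUSSION

**SMC.** Del Moral et al. (2006) identify the variance-minimizing backward kernel, and Kim et al. (2025) compare practical substitutes. Finke (2015) presents a wide range of Monte Carlo methods as importance sampling on extended spaces. Block and Shetty (2026) prove lower bounds for estimating $Z$ from a given proposal distribution. We know of no earlier separation between the whole class of samplers with backward programs and universal properly weighted samplers. Proposition 1 is the conditional SMC construction of Andrieu et al. (2010).

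**Probabilistic programming.** Some compositional methods ask a component only for properly weighted samples (Naesseth et al., 2015). Others ask for a backward procedure as well (Cusumano-Towner and Mansinghka, 2017; Lew et al., 2022), as does bidirectional Monte Carlo (Grosse et al., 2015). Our results show that proper weighting and backward simulation are exponentially different requirements.

**Query complexity.** Wee (2004) uses a random injective oracle to build a source that can be sampled and recognized but not compressed. Weights that assume injectivity are wrong on other oracles, however. A map that is injective for every oracle can be inverted with quadratically many queries, by the certificate argument of Blum and Impagliazzo (1987). Our maps avoid this obstacle by being many-to-one and nearly regular for every oracle.

Several ingredients come from elsewhere:

- Example 5.1 uses the inner-product extractor of Chor and Goldreich (1988).
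- Removing a tiny bias by a rare exhaustive computation is a known device; see Göbel et al. (2024).
- Appendix D uses the expander closure argument familiar from proof complexity (Alekhnovich et al., 2004).
- Example 5.3 combines the list-recovery argument of Yamakawa and Zhandry (2022) with the bias correction of Alon et al. (2003).
- Equation (6) is the partition constraint in the linear program of Jain and Klauck (2010).

**Discussion.** For the question raised by Lew et al. (2023), these results give a worst-case answer. A proposal can have nearly perfect samples and cheap, accurate, exactly proper weights, while every affordable backward program gives useless weights. Redesigning the proposal does not help. A language that aims to express all efficient proper samplers therefore needs a way to certify normalization other than simulation.

Our hard targets store random tables in their densities. We do not show a separation for log-concave targets or for a standard statistical model. Also open are the sharp analogue of Theorem 2 for weight variance, and the logarithmic gap in the exponent between Theorems 3 and 4.

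## References

M. Alekhnovich, E. Ben-Sasson, A. Razborov, and A. Wigderson. Pseudorandom generators in propositional proof complexity. *SIAM J. Comput.*, 2004.

N. Alon, O. Goldreich, and Y. Mansour. Almost k-wise independence versus k-wise independence. *Inf. Process. Lett.*, 2003.

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 2010.

A. Block and A. Shetty. Partition function estimation under bounded f-divergence. arXiv:2602.23535, 2026.

M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

M. Cusumano-Towner and V. Mansinghka. AIDE: An algorithm for measuring the accuracy of probabilistic inference algorithms. *NeurIPS*, 2017.

P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. *JRSS B*, 2006.

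A. Finke. *On extended state-space constructions for Monte Carlo methods*. PhD thesis, University of Warwick, 2015.

A. Garsia and S. Milne. A Rogers–Ramanujan bijection. *J. Combin. Theory A*, 1981.

A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapid mixing. arXiv preprint, 2024.

R. Grosse, Z. Ghahramani, and R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.

K. Kim, Z. Xu, J. Gardner, and T. Campbell. Tuning sequential Monte Carlo samplers via greedy incremental divergence minimization. arXiv:2503.15704, 2025.

A. Lew, M. Cusumano-Towner, and V. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. *UAI*, 2022.

A. Lew, G. Matheos, T. Zhi-Xuan, M. Ghavamizadeh, N. Gothoskar, S. Russell, and V. Mansinghka. SMCP³: Sequential Monte Carlo with probabilistic program proposals. *AISTATS*, 2023.

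C. Naesseth, F. Lindsten, and T. Schön. Nested sequential Monte Carlo methods. *ICML*, 2015.

H. Wee. On pseudoentropy versus compressibility. *CCC*, 2004.

T. Yamakawa and M. Zhandry. Verifiable quantum advantage without structure. *FOCS*, 2022.

## Appendix

The appendix gives the proof of Proposition 1 (Appendix A), a lower bound for the common template (Appendix B), and the proofs of Theorems 1–4 (Appendices C–F).

## A Proof of Proposition 1

Write $Q_{K_t},Q_{L_t}$ for the trace distributions. The proof of Theorem 1 in Lew et al. (2023) shows that, for a valid move, $f_{K_t}$ pushes the measure

$$\hat w\,\tilde P_{t-1}(dx)\,Q_{K_t}(x,du_K)\quad\text{forward to}\quad\tilde P_t(dx')\,Q_{L_t}(x',du_L).\tag{5}$$

By invertibility, $f_{L_t}$ pushes the second measure back to the first.

Let $b_1,\dots,b_T$ be the indices on the ancestral line of the returned particle. In the law of a run, selecting these indices contributes the factor $\prod_t\big(\hat w_t^{b_t}/\sum_i\hat w_t^i\big)$. The returned weight is $w=\prod_t\big(N^{-1}\sum_i\hat w_t^i\big)$. Their product is $N^{-T}\prod_t\hat w_t^{b_t}$.

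Apply (5) successively along the ancestral line. The law of a run, multiplied by $w$ and restricted to output $x'$, is then $\tilde p(x')$ times the law of this experiment:

1. Draw $b_1,\dots,b_T$ uniformly.
2. Generate the ancestral line and its traces by running $L_T,\dots,L_1$ from $x'$.
3. Generate all other particles by the usual resampling and forward moves, holding that line fixed.

Program $B$ performs this experiment and evaluates all the weights as the algorithm would. It returns its query set, or fails just before exceeding $s$ distinct queries. Its queries are exactly those charged to the run that it generates, so (2) holds with equality. □

**Remark (uncharged inverses).** The weight formula does not need $f_L$, so one might omit its queries from the cost. Theorems 1 and 4 still hold, with smaller $c$, under two extra assumptions. The algorithm has at most $2^{cd}$ steps, respectively $2^{cn}$, and its moves are pointwise invertible on every target (Lew et al., 2023, Def. 3).

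To see this, we show how $B$ inverts $f_K$ at a point $\omega'$. Consider the finitely many targets $g$ whose values all occur in $\mathcal H$. Call $\omega$ a *$g$-preimage* if, under $g$, it has positive forward density and maps to $\omega'$, and evaluating these two facts takes at most $s$ queries. Repeat the following:

1. Choose $g$ that agrees with all answers so far and has a $g$-preimage $\omega$. Fail if there is none.
2. Query the states that this evaluation reads under $g$.
3. Check $\omega$ on the true target, using at most $s$ queries, and stop on success.

Suppose the true target has a preimage different from $\omega$. The two evaluations must disagree at a state that both read, since otherwise one target would have two preimages. That state was not known before this round, and it belongs to the true evaluation. So $s+1$ rounds suffice.

For $T\le s$, program $B$ thus makes $O(s^3)$ queries, and Lemma 1 below holds with $\bar s=O(ks^3)$. Take $s=\lfloor m^{1/40}\rfloor$ in Appendix C and $s=\lfloor2^{k/100}\rfloor$ in Appendix F.

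## B A Lower Bound for the Template

Draw $a$ and $\ell$ uniformly and independently. Call a query to $G\times Y$ a *test*. A query set $S$ *exposes* the tokens in $S\cap U$. It *covers* the positions in $S\cap I$ and all positions of exposed tokens. Thus $s$ queries cover at most $ks$ positions. The following property is immediate.

**(Sim)** A program's answers can be simulated exactly, query by query, from the covered entries of $a$, the labels of the heads of exposed tokens, and the outcomes of its tests. Test outcomes are needed only to answer the tests themselves.

Appendix D uses a masked encoding with different notions of exposing and covering. The next lemma applies there too. Its proof uses only (Sim), that both notions are monotone in $S$, and that all positions of exposed tokens are covered.

**Lemma 1.** Suppose that (Sim) holds for up to $s$ queries, and that $s$ queries cover at most $\bar s$ positions. Let an SMCP³ algorithm be valid on $\mathcal H$, with expected cost or weighted cost at most $q'$ there. Then its weight quality, averaged over the random target, is at most

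$$\frac{q'}s+\frac1{|X|}+\frac{s+1}{|Y|}+\delta(\bar s).$$

*Proof.* We split $\mathbb E\min(w/Z,1)$ over four events, which give the four terms.

*The cost exceeds $s$.* This contributes at most $\mathbb E[\min(w/Z,1)\cdot\text{cost}]/s\le q'/s$.

*The output is not heavy.* By proper weighting and $Z\ge1$, this contributes at most $1/|X|$.

*The cost is at most $s$, the output is $(z,\ell(z))$, and no exposed token has head $z$.* Fix $a$. Simulate the algorithm for up to $s$ queries, then test its output. Call a test $(z,y)$ *blind* if no token exposed so far has head $z$. The event requires a successful blind test.

Modify the simulation so that every blind test is answered negatively. In the modified simulation, $\ell(z)$ has not been consulted when a blind test $(z,y)$ is made. So $y=\ell(z)$ with probability $1/|Y|$. The two simulations agree until the first such equality. Hence the event has probability at most $(s+1)/|Y|$.

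*The cost is at most $s$, the output is $(z,\ell(z))$, and some exposed token has head $z$.* By Proposition 1 and $Z\ge m$, this contributes at most

$$\frac1m\sum_{z\in G}\Pr\big[B(z,\ell(z))\text{ exposes a token with head }z\big].$$

A program given $z$ and access to $a$ can draw $\ell$ itself and simulate $B(z,\ell(z))$. It reads only the covered positions, which determine the heads of the exposed tokens. Each probability in the sum is therefore at most $\delta(\bar s)$. □

## C Proof of Theorem 1

Take $G=Y=\mathbb Z_m$, $I=[12]\times\mathbb Z_m$ and $U=\mathbb Z_m^{12}$. Table entries lie in $\mathbb Z_m$, and heads are given by (4).

**Regularity.** For $\sigma\ne0$, the matrix $(e^{2\pi i\sigma uu'/m})_{u,u'\in\mathbb Z_m}$ has operator norm $\sqrt m$. So for arbitrary functions $\alpha,\beta:\mathbb Z_m\to\mathbb Z_m$,

$$\big|\mathbb E_{u,u'}\,e^{2\pi i\sigma(uu'+\alpha(u)+\beta(u'))/m}\big|\le m^{-1/2}.$$

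For a uniform token, (4) is a sum of six independent terms of this form. Its law $\pi_a$ therefore has all nontrivial Fourier coefficients at most $m^{-3}$ in modulus. Fourier inversion gives $|m\pi_a(z)-1|<\rho$ for every $a$ and $z$, where $\rho=m^{-2}$.

**Generator.** With probability $1-\rho$, draw a uniform token. Otherwise read the whole table, draw $z$ from the probability distribution

$$z\mapsto\rho^{-1}\big(1/m-(1-\rho)\pi_a(z)\big),$$

and choose any token with head $z$. One exists because $\pi_a(z)>0$. In both cases return the token, its head, and $v=m$. The head is exactly uniform, so (3) holds.

**Part (a).** Run Algorithm 1 with $\eta=\varepsilon$. Its expected cost is at most $12+12m\rho+2\le15$. The rare branch computes $\pi_a$ by convolving six distributions and finds a token by backtracking. This takes $O(m^2)$ operations on $O(\log m)$-bit numbers. The branch has probability $m^{-2}$, so the expected time is polynomial in $d$.

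**Part (b).** On $\mathcal H$, we always have $y^*=\ell(z)$. Line 2 returns weight $m/(1-\varepsilon)$. Lines 3 and 4 return weight at most $2/(\varepsilon|X|)\le1$. So $w\le Z/(1-\varepsilon)$. The bounds on $\theta$ and the variance follow from $\mathbb Ew=Z$.

**Part (c).** With $\bar s$ queries, at most $\bar s^{12}$ tokens are read completely. When a token's last position is queried, its head is uniform given the past. Hence $\delta(\bar s)\le\bar s^{12}/m$.

Apply Lemma 1 with $s=\lfloor m^{1/13}\rfloor$ and $\bar s=12s$. If $q'\le m^{1/26}$, the average weight quality is $O(m^{-1/26})$. Since $|X|\le3m^{12}$, the constant $c=1/400$ works for large $m$. □

## D Proof of Theorem 2

### D.1 Upper Bound

Let $M=\lceil\sqrt{|X|/q}/\varepsilon\rceil$ and $M'=\lceil\sqrt{q|X|}/\varepsilon\rceil$. We use one move and one particle.

Program $K$ runs the given sampler $M$ times and lets $D$ be the set of outputs. It draws uniform states $x_1,\dots,x_{M'}$ and computes

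$$\hat Z=\sum_{x\in D}\tilde p(x)+\frac{|X|}{M'}\sum_{j:\,x_j\notin D}\tilde p(x_j).$$

It selects a term in proportion to its size and outputs that term's state.

Given $x$, program $L$ performs the $M$ pilot runs afresh. If $x\in D$, it draws every $x_j$ uniformly. Otherwise it picks $j$ uniformly, sets $x_j=x$, and draws the others uniformly.

The maps $f_K,f_L$ only rearrange these choices. The pilot densities cancel, and in both cases the weight is $\hat Z$. The expected cost is at most $M(q+1)+M'=O(\sqrt{q|X|}/\varepsilon)$.

Let $\mu$ be the output law of the given sampler, and put $\nu(x')=\mathbb E[\min(w/Z,1)1\{x=x'\}]$. Then $\nu\le\mu$, $\nu\le\tilde p/Z$, and $\sum_x\nu(x)=\theta$. Define $V$ like $\hat Z$, with $\nu$ in place of $\tilde p$. We have $V\le\hat Z/Z$ and $\mathbb E[V\mid D]=\theta$. Moreover,

$$\operatorname{Var}V\le\frac{|X|}{M'}\sum_x\nu(x)^2(1-\mu(x))^M\le\frac{|X|}{M'}\sum_x\nu(x)\,\mu(x)e^{-M\mu(x)}\le\frac{|X|}{MM'}\le\varepsilon^2.$$

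Therefore $\mathbb E\min(\hat Z/Z,1)\ge\theta-\mathbb E|V-\theta|\ge\theta-\varepsilon$. □

### D.2 Lower Bound

**Parameters.** Let $\eta=\varepsilon/4$ and $\lambda=\lceil3/\eta^2\rceil$. Let $k$ be the largest even integer with $2k+2\le q$. Set

$$m=\Big\lfloor\sqrt{|X|/((\lambda+3)k)}\Big\rfloor,\qquad j_0=\lfloor m/256\rfloor,\qquad s_0=\lfloor kj_0/32\rfloor.$$

Taking $C$ large makes $m$ and $k/d$ as large as needed. Also $km=\Omega_\varepsilon(\sqrt{q|X|})$.

Choose a prime $y\in[km,2km]$. Let $Y=\mathbb F_y$, $I=[k]\times[m]$ and $|U|=\lambda km^2$. The template fits in $X$. Table entries are bits.

Independently for each token $u$, choose:

- a uniform position in each of the $k$ rows of $I$;
- a uniform function $\phi_u:\{0,1\}^k\to G$, with $h_a(u)$ defined as its value on the token's bits;
- a vector $g_u\in\mathbb F_y^I$, supported on the token's positions, with independent uniform nonzero entries there.

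With positive probability, the following four properties all hold. Fix such a choice.

**(i)** *For every $a$ and $z$, the fraction $\pi_a(z)$ of tokens with head $z$ is at most $(1+\eta)/m$.* For fixed $a$, the heads are independent and uniform. By Chernoff's inequality, the total failure probability is at most $m2^{km}e^{-km}$.

**(ii)** *On every subcube of dimension $k/2$, each $\phi_u$ takes each value with frequency at most $2/m$.* The failure probability is at most $|U|m3^k\exp(-2^{k/2}/(3m))$.

**(iii)** *Any $j$ tokens, with $1\le j\le j_0$, occupy more than $3kj/4$ positions.* Reveal their positions one at a time. Each repeats an earlier one with conditional probability at most $j/m\le2^{-8}$. So at least $kj/4$ repeats occur with probability at most $2^{kj}2^{-2kj}$. The total failure probability is at most $\sum_{j\ge1}(|U|2^{-k})^j$.

**(iv)** *Every linear combination of the $g_u$ with $j$ nonzero coefficients, where $j_0<j\le s_0$, has more than $s_0$ nonzero entries.* Given (iii), its tokens occupy at least $24s_0$ positions. At each of these positions, the combination vanishes independently with probability at most $1/(y-1)$. There are at most $(|U|y)^{s_0}\le y^{4s_0}$ combinations. The failure probability is at most $\big(y^42^{24}(y-1)^{-23}\big)^{s_0}$.

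**Masked encoding.** Draw a uniform vector $r\in\mathbb F_y^I$, independently of $a$ and $\ell$. State $i$ now stores $(a_i,r_i)$, and token $u$ stores $\ell(h_a(u))+g_u\cdot r$. Opening a token subtracts $g_u\cdot r$, which is known from its positions. The family $\mathcal H$ ranges over all $(a,\ell,r)$.

**Generator.** Let $\rho=\eta/m$. With probability $1-\rho$, return a uniform token, its head, and $v=m/(1+\eta)$. Otherwise read the whole table, draw $z$ uniformly, and return $\bot$, $z$ and

$$v=\frac m\rho\Big(1-\frac{(1-\rho)\,m\,\pi_a(z)}{1+\eta}\Big).$$

This is nonnegative by (i), and the two branches together give (3).

Algorithm 1 has expected cost at most $k+\rho km+2\le q$. On $\mathcal H$, it returns $w\ge m$ with probability at least $(1-\eta)^2$. So $\theta\ge(1-\eta)^2(1-1/|X|)\ge1-\varepsilon$.

**Exposed tokens.** Given a query set $S$, start by covering $S\cap I$. While some unexposed token has at least $k/2$ covered positions, expose it and cover all its positions. The result does not depend on the order and is monotone in $S$.

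Suppose $|S|\le s_0$. The first $j\le j_0$ exposed tokens occupy at most $|S|+kj/2$ positions. By (iii), $j<4|S|/k<j_0$. So at most $4|S|/k$ tokens are exposed, and at most $3|S|$ positions are covered.

In particular, a program that reads $\bar s\le s_0$ bits reaches the halfway point of at most $4\bar s/k$ tokens. At that moment the token's other bits are uniform. By (ii), its head equals a specified $z$ with conditional probability at most $2/m$. Hence

$$\delta(\bar s)\le8\bar s/(km).$$

**Property (Sim).** Let $|S|\le s_0/3$, and let $W$ be the set of tokens that are queried but not exposed. We claim that the vectors $g_u$ for $u\in W$, restricted to the uncovered positions, are linearly independent. Consider a combination with $j\ge1$ nonzero coefficients.

- If $j\le j_0$, then by (iii) more than $kj/2$ positions belong to exactly one of its tokens. Fewer than $kj/2$ of these are covered. The combination is nonzero at an uncovered one.
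- If $j>j_0$, then by (iv) it has more than $s_0$ nonzero entries, while at most $s_0$ positions are covered.

This proves the claim.

Now fix $a$, $\ell$ and the program's coins. Append to each partial transcript the values of $r$ on its $c_0$ covered positions. Suppose the transcript agrees with the queried bits, the test outcomes, and the labels of the heads of exposed tokens. By the claim, its probability over $r$ is then $y^{-c_0-|W|}$. Otherwise its probability is zero. The conditional law of the next answer is a ratio of such probabilities, so (Sim) holds.

**Conclusion.** Apply Lemma 1 with $s=\lfloor\gamma km\rfloor$ and $\bar s=3s$, where $\gamma=\min(2^{-17},\varepsilon/100)$. For large $C$, we have $3s\le s_0$ and

$$\frac1{|X|}+\frac{s+1}{y}+\frac{24s}{km}\le\frac\varepsilon2.$$

So any algorithm with $q'\le\varepsilon s/2$ has average weight quality at most $\varepsilon$. Since $s=\Omega_\varepsilon(\sqrt{q|X|})$, enlarging $C$ completes the proof. □

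## E Proof of Theorem 3

A *partition of degree $n$* is a collection of nonnegative functions $c_S(\tilde p)$, indexed by the $n$-element sets $S\subseteq X$. Each $c_S$ depends only on $\tilde p|_S$, and

$$\sum_Sc_S(\tilde p)=1\quad\text{for every target }\tilde p.\tag{6}$$

Let $\Omega=\{(S,t):0\le t<c_S(\tilde p)\}$, with Lebesgue measure on each interval. An *exchange* is a bijection, up to null sets, made of countably many translations of intervals.

**Lemma 2.** For every partition of degree $n$, there are two deterministic query programs that, on each target, compute an exchange $[0,1)\to\Omega$ and its inverse. Each makes at most $3^nn!$ queries on average over a uniform input. The forward program ends knowing $\tilde p|_S$, and the inverse program is given these values at the start.

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Let $n\ge1$, and write $\tilde p^R$ for the target that equals $\tilde p$ on $R$ and 1 elsewhere.

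*Two identities.* For each $S$,

$$\sum_{R\subseteq S}(-1)^{n-|R|}c_S(\tilde p^R)=0.\tag{7}$$

To see this, apply the same alternating sum to (6). The constant vanishes. So does every $c_{S'}$ with $S'\ne S$, because it ignores some element of $S$.

Next, let $M_j=\sum_S\sum_{R\subseteq S,\,|R|=j}c_S(\tilde p^R)$. Keep each value of $\tilde p$ independently with probability $\alpha$, replace the others by 1, and average (6). This gives $\sum_jM_j\alpha^j(1-\alpha)^{n-j}=1$ for all $\alpha\in[0,1]$. These polynomials in $\alpha$ are linearly independent, so

$$M_j=\tbinom nj.\tag{8}$$

*Lower levels.* By (8), for each $j<n$ the functions $\binom nj^{-1}\sum_{S\supseteq R}c_S(\tilde p^R)$, indexed by $j$-element sets $R$, form a partition of degree $j$. Apply the induction hypothesis, rescale by $\binom nj$, and split each interval according to $S$. This gives an exchange $\psi_j$ from an interval of length $\binom nj$ to

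$$\Omega_j=\{(S,R,t):R\subseteq S,\ |R|=j,\ 0\le t<c_S(\tilde p^R)\}.$$

The splitting needs no new queries.

Let $\Omega_{\rm odd}$ be the union of the $\Omega_j$ with $n-j$ odd. Let $\Omega_{\rm even}$ be the union of those with $n-j$ even and positive. Concatenating the $\psi_j$ gives exchanges

$$\psi_{\rm odd}:[0,2^{n-1})\to\Omega_{\rm odd},\qquad\psi_{\rm even}:[1,2^{n-1})\to\Omega_{\rm even}.$$

By (7), there is also an exchange $\chi:\Omega_{\rm odd}\to\Omega\sqcup\Omega_{\rm even}$ that preserves $S$. It can be computed in either direction from $\tilde p|_S$.

*The exchange.* Given a point of $[0,1)$, apply $\chi\circ\psi_{\rm odd}$. If the result lies in $\Omega$, stop. Otherwise apply $\psi_{\rm even}^{-1}$ and repeat.

The partial map $\psi_{\rm even}^{-1}\circ\chi\circ\psi_{\rm odd}$ is injective, preserves measure, and never enters $[0,1)$. The successive images of $[0,1)$ are therefore disjoint subsets of $[0,2^{n-1})$. Their measures tend to zero, so almost every orbit stops.

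The resulting map into $\Omega$ is injective and preserves measure. Since $\Omega$ has measure 1, it is an exchange. Its inverse follows the same orbits backward.

*Cost.* In either direction, each point of each $\Omega_j$ is used at most once among all orbits. Each use of $\chi$ needs at most $n$ queries. The average cost is thus at most

$$\sum_{j<n}\tbinom nj3^jj!+n2^{n-1}\le3^nn!\,\big(e^{1/3}-1+\tfrac12\big)\le3^nn!.\qquad\square$$

**Constructing the move.** We may assume $n\le|X|$. Pad the sampler so that it always queries exactly $n$ states. On a given target, each trace $\tau$ has probability $\pi_\tau>0$, query set $S_\tau$, output $x_\tau\in S_\tau$ and weight $w_\tau>0$. Set

$$\lambda_\tau=\frac{\pi_\tau w_\tau}{\tilde p(x_\tau)},\qquad c_S^x=\sum_{\tau:\,x_\tau=x,\ S_\tau=S}\lambda_\tau.$$

The traces with query set $S$, and their values $\lambda_\tau$, are determined by $\tilde p|_S$. By universality, $(c_S^x)_S$ is a partition of degree $n$ for each $x$. Apply Lemma 2 and split each interval according to $\tau$. This gives an exchange

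$$\varphi_x:[0,1)\to\{(\tau,t):x_\tau=x,\ 0\le t<\lambda_\tau\}.$$

Program $K$ runs the sampler to obtain $\tau$ and draws $v$ uniformly from $[0,1)$. It returns $x=x_\tau$ and $u_L=\varphi_x^{-1}(\tau,v\lambda_\tau)$.

Program $L$, given $x$, draws $u_L$ uniformly from $[0,1)$. It computes $(\tau,t)=\varphi_x(u_L)$ and returns $u_K=(\tau,t/\lambda_\tau)$.

These maps are inverse to each other and onto, up to null sets, so the move is valid. Almost everywhere, $\partial u_L/\partial v=\lambda_\tau$. The weight is therefore

$$\frac{\tilde p(x)}{\pi_\tau}\,\lambda_\tau=w_\tau,$$

and the output law is the original one.

Under the law weighted by $w/Z$, the seed $u_L$ is uniform given $x$. A run executes the sampler, $\varphi_x^{-1}$ and $\varphi_x$ once each. So the weighted cost is at most $n+2\cdot3^nn!\le3^{n+1}n!$. □

## F Proof of Theorem 4

Let $k$ be the largest multiple of 32 with $k+2\le n$. Take

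$$G=Y=\mathbb F_2^{k/16},\qquad I=[k]\times[2^k],\qquad|U|=2^{3k^2/4},\qquad s_0=2^{k/32}.$$

Table entries are bits, and the encoding is unmasked.

Choose a uniform matrix $\Gamma\in\mathbb F_2^{(k/16)\times k}$. Independently for each token, choose uniform $\xi(u)\in[2^k]^k$ and $\phi(u)\in G$. Token $u$ has positions $(i,\xi_i(u))$, and

$$h_a(u)=\phi(u)+\Gamma\big(a_{(i,\xi_i(u))}\big)_{i\le k}.$$

For nonzero $\sigma\in G$, let $J_\sigma$ be the support of $\sigma^\top\Gamma$. For $\zeta\in[2^k]^{J_\sigma}$, define

$$\Delta(\sigma,\zeta)=\frac1{|U|}\sum_u1\{\xi(u)|_{J_\sigma}=\zeta\}(-1)^{\sigma\cdot\phi(u)},\qquad\beta=\sum_{\sigma\ne0}\sum_\zeta|\Delta(\sigma,\zeta)|.$$

The following properties hold with probability tending to 1. Fix a choice with all four.

**(i)** *Every $|J_\sigma|$ is at most $2k/3$.* By Hoeffding's inequality, the failure probability is at most $2^{k/16}e^{-k/18}$.

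**(ii)** *Any $k/8$ columns of $\Gamma$ have rank at least $k/16-16$.* Otherwise 17 independent vectors annihilate them. The failure probability is at most $2^k2^{17k/16}2^{-17k/8}=2^{-k/16}$.

**(iii)** *For any set of $s_0$ positions, fewer than $s_0$ tokens have at least $7k/8$ positions in it.* The failure probability is at most

$$\Big(k2^k\cdot|U|\cdot2^k(s_0/2^k)^{7k/8}\Big)^{s_0}=\big(2^{-25k^2/256+O(k)}\big)^{s_0}.$$

**(iv)** *$\beta\le2^{-k}$.* Given $\Gamma$, we have $\mathbb E\Delta(\sigma,\zeta)^2=2^{-k|J_\sigma|}/|U|$. Under (i), Cauchy–Schwarz gives $\mathbb E\beta\le2^{k/16}2^{-k^2/24}$. Now apply Markov's inequality.

**Generator.** Let $\chi_a(\sigma,\zeta)=\prod_{i\in J_\sigma}(-1)^{a_{(i,\zeta_i)}}$. The generator always returns $v=m$.

- With probability $1/(1+\beta)$, it returns a uniform token and its head.
- For each $(\sigma,\zeta)$, with probability $|\Delta(\sigma,\zeta)|/(1+\beta)$, it evaluates $\chi_a(\sigma,\zeta)$. It returns $\bot$ and a uniform $z$ subject to $(-1)^{\sigma\cdot z}=-\chi_a(\sigma,\zeta)\operatorname{sign}\Delta(\sigma,\zeta)$.

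Fix $\sigma\ne0$. The first branch contributes $\sum_\zeta\Delta(\sigma,\zeta)\chi_a(\sigma,\zeta)/(1+\beta)$ to $\mathbb E(-1)^{\sigma\cdot z}$. The correction branches with index $\sigma$ cancel this exactly. Those with another index contribute zero, since distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So $z$ is uniform for every table, and (3) holds.

Algorithm 1 with $\eta=\varepsilon/2$ makes at most $k+2\le n$ queries, including its output. Its choices are discrete and its weights are positive. On $\mathcal H$, for large $n$,

$$\theta\ge\frac{1-\eta}{1+\beta}\Big(1-\frac1{|X|}\Big)\ge1-\varepsilon.$$

**Hardness.** By (iii), a program making $s_0$ table queries reaches $7k/8$ read positions on fewer than $s_0$ tokens. At the moment a token reaches this count, its remaining $k/8$ bits are uniform. By (ii), its head equals a specified $z$ with conditional probability at most $2^{16-k/16}$. Hence $\delta(s_0)\le2^{16-k/32}$.

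Apply Lemma 1 with $s=\lfloor s_0/k\rfloor$ and $\bar s=s_0$. If $q'\le2^{k/64}$, the average weight quality is $O(k2^{-k/64})$. So $c=1/100$ works for large $n$. □
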